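# Network Synchronization with a Convex Lyapunov Function Can Be Arbitrarily Slow from Open Sets of Initial States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identical agents with a convex Lyapunov function $\varphi$ are known to achieve $\varphi$-synchronization over uniformly jointly strongly connected networks, but the rate has been left open. We show that the spread of $\varphi$ is integrable in time, and that the state disagreement is square integrable when $\varphi$ is strongly convex and the dynamics is Lipschitz. Our main result is that these exponents cannot be lowered and that no pointwise rate exists, even for smooth autonomous agents and open sets of initial states.

We construct one $C^\infty$ vector field that conserves $\varphi(x)=|x|^2$ and works for every fixed or periodic network whose slowest consensus modes are semisimple. This includes every connected graph with constant symmetric weights. On an open set of initial states the disagreement belongs to no $L^\theta$ with $\theta<2$, and any prescribed rate is violated on a dense $G_\delta$ subset. If the vector field may depend on the rate, the rate is violated on the whole open set. The same holds for the spread of $\varphi$, with $\theta<1$, under a further network condition satisfied by paths with at least three nodes. In contrast, Lipschitz agents whose Lyapunov function acts on state differences track a leader exponentially under uniform joint leader connectivity, even if that function is not convex.

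## 1 Introduction

Consider $N\ge2$ identical agents with states $x_i\in\mathbb R^n$ and dynamics

$$\dot x_i=f(t,x_i)+\sum_{j=1}^N a_{ij}(t)(x_j-x_i),\qquad i=1,\dots,N.\tag{1}$$

Here $a_{ij}(t)$ is positive when $(j,i)$ is an edge of a switching digraph $\mathcal G_{\sigma(t)}$, and zero otherwise.

Yang, Meng, Shi, Hong and Johansson [1] studied (1) when the uncoupled dynamics has a convex Lyapunov function $\varphi$. They proved that uniform joint strong connectivity makes the values $\varphi(x_i)$ converge to a common limit, however weak the coupling. They called this $\varphi$-synchronization. For fixed graphs and strongly convex $\varphi$, with some further conditions, they also obtained state synchronization. The proofs are by contradiction, and the authors point out that the convergence rate is unclear. Proskurnikov and Cao [2] later studied the differential inequality behind this kind of argument. They describe the estimation of its convergence rate as an open problem (after Theorem 11 of [2]).

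Exponential rates are known when the coupling dominates a Lipschitz constant of $f$ [1, Theorem 4], [3], and for certain solutions of networks with a leader [2, Theorem 12]. Linearization [4, 5] suggests that exponential convergence should also be typical without such conditions. For identical smooth agents it predicts an error that grows or decays exponentially, except at critical values of the coupling. One might therefore hope to add a rate to the theorems of [1] by assuming that $f$ is smooth and autonomous, and by discarding exceptional weights and a null set of initial states.

This paper shows that this is impossible. We first turn the argument of [1] into two elementary integral bounds. We then construct a smooth conservative agent that matches the exponents in these bounds and obeys no pointwise rate. The agent contains a chaotic flow whose speed is one of its state variables. Coupling removes energy in proportion to the squared disagreement, and this loss steers the speed to the critical value of the network. The disagreement then follows a slow internal clock.

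Tuning a system to a bifurcation by feedback is an idea of Moreau, Sontag and Arcak [6, 7]; see also [8]. Wang [9] adapted the speed of chaotic systems in order to synchronize them, using a measurement of the synchronization error. In our construction no such measurement is available. The tuning has to come from the plain diffusive coupling in (1) while the error tends to zero.

Section 2 states the results and Section 3 proves them. Section 4 treats leader-follower networks, and Section 5 concludes.

## 2 Problem Definition and Main Results

### 2.1 Problem Set-up

In Sections 2 and 3, a *network* is a family of weights satisfying the following assumptions of [1].

- The signal $\sigma$ has a dwell time $\tau_D>0$.
- The weights are piecewise continuous, and the nonzero weights lie in $[a_*,a^*]$, where $a_*>0$.
- For some $T>0$, the union of the graphs over every interval $[t,t+T)$ is strongly connected.

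The initial time is $0$. We write $\mathcal L(t)$ for the Laplacian, so that $(\mathcal Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The transition matrix $\Phi(t,\tau)$ of $\dot v=-\mathcal Lv$ is stochastic for $t\ge\tau$. Both matrices act on $Q=\mathbb R^N/\mathbb R\mathbf 1$, which we give a Euclidean norm. We put $\operatorname{osc}v=\max_{i,j}|v_i-v_j|$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

**Assumption 1.** The function $\varphi$ is $C^1$, convex, positive definite and radially unbounded, and $\langle\nabla\varphi(x),f(t,x)\rangle\le0$ for all $t,x$.

**Assumption 2.** There is a constant $L$ such that $|f(t,x)-f(t,x')|\le L|x-x'|$ for all $t,x,x'$.

Throughout, $f$ is continuous in $x$ and piecewise continuous in $t$. We never require $L$ to be small. The two errors of interest are

$$\Delta(t)=\max_{i,j}|\varphi(x_i(t))-\varphi(x_j(t))|,\qquad D(t)=\max_{i,j}|x_i(t)-x_j(t)|.$$

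Under Assumption 1, $V(t)=\max_i\varphi(x_i(t))$ is non-increasing [1, Lemma 1]. We denote its limit by $d_\star$.

**Definition 1.** (i) A network is *regular* if $\mathcal L$ has a period $\Theta>0$ and the eigenvalues of largest modulus of $\Phi(\Theta,0)$ on $Q$ are semisimple. We write this modulus as $e^{-\lambda\Theta}$, and we let $S\subset Q$ be the corresponding real spectral subspace.

(ii) Put $H_i(t,p)=\sum_ja_{ij}(t)(p_i-p_j)^2$. A regular network is *uneven* if, for every nonzero $p\in S$, we have $H(t,\Phi(t,0)p)\notin\mathbb R\mathbf 1$ for a set of $t\in[0,\Theta]$ of positive measure.

Every fixed network with a diagonalizable Laplacian is regular. In particular, this covers all connected graphs with constant symmetric weights. Unevenness says that a slowest mode does not dissipate equally at all nodes. It holds for two agents with constant weights $a_{12}\ne a_{21}$. It also holds for an undirected path with equal weights and $N\ge3$, where the slowest eigenvector is strictly monotone and so $H_2>H_1$.

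### 2.2 Integral Bounds

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Every solution satisfies $\int_0^\infty\Delta\,dt\le C(V(0)-d_\star)$, where $C$ depends only on the network parameters.*

*(ii) If Assumption 2 also holds and $\varphi$ is strongly convex, then $\int_0^\infty D^2\,dt\le C'(V(0)-d_\star)$. Here $C'$ depends in addition on $L$ and on the modulus of convexity.*

### 2.3 Smooth Autonomous Dynamics

Call any function $\gamma:[0,\infty)\to(0,\infty)$ with $\gamma(t)\to0$ a *rate*. The following is our main result.

**Theorem 2.** *There are a dimension $n$ and an autonomous $C^\infty$ vector field $f$ on $\mathbb R^n$ with $\langle x,f(x)\rangle\equiv0$, so that Assumption 1 holds with $\varphi(x)=|x|^2$, having the following property. For every regular network there is a nonempty bounded open set $\mathcal O\subset\mathbb R^{nN}$ such that:*

*(i) Every solution starting in $\mathcal O$ satisfies $D(t)\to0$, but*

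$$\inf_{t\ge0}\,(1+t)^{4/7}D(t)>0\qquad\text{and}\qquad\int_0^\infty D^\theta dt=\infty\quad\text{for all }0<\theta<2.$$

*(ii) For every rate $\gamma$, we have $\limsup_{t\to\infty}D(t)/\gamma(t)=\infty$ for all initial states in a dense $G_\delta$ subset of $\mathcal O$.*

*(iii) If the network is uneven, then $\int_0^\infty\Delta^\theta dt=\infty$ for all $0<\theta<1$ and all initial states in $\mathcal O$. Moreover, $\limsup_{t\to\infty}\Delta(t)/\gamma(t)=\infty$ on the subset in (ii).*

*If $\gamma$ is given in advance, then $f$ can be chosen, still independently of the network, so that the subset in (ii) and (iii) is all of $\mathcal O$.*

**Remark 1.** Solutions starting in $\mathcal O$ stay in a ball. Multiplying $f$ by a cutoff outside that ball leaves them unchanged and makes $f$ bounded and globally Lipschitz. Thus the exponents in Theorem 1 are optimal, and no rate can be added to Theorems 1–3 of [1], even for almost every initial state. There is no conflict with results on strong coupling, because $\mathcal O$ moves to higher energy as $\lambda$ grows.

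Degenerate equilibria are the usual source of slow convergence. They cannot produce the behavior in Theorem 2.

**Proposition 1.** *Let $f$ be autonomous and $C^2$, let Assumption 1 hold, and let the network be periodic. The initial states for which all agents converge to a common point, but $D$ does not decay exponentially, form a Lebesgue null set.*

### 2.4 Time-varying Dynamics

If $f$ may depend on time and on the network, and only one solution is required, examples are much easier to build. In that setting we obtain an exact description for every network, periodic or not.

**Theorem 3.** *Fix a network and a positive $C^1$ function $\delta$ with $\dot\delta/\delta$ bounded. Consider all $f$, in all dimensions, that satisfy Assumptions 1 and 2 with $\varphi(x)=|x|^2$.*

*(i) Some such system has a solution with $\Delta\asymp\delta$ if and only if $\delta\in L^1$. Dimension $n=1$ suffices.*

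*(ii) Some such system has a solution with $D\asymp\delta$ if and only if $\delta\in L^2$. Dimension $n=2$ suffices.*

## 3 Proofs of the Main Results

### 3.1 Proof of Theorem 1

Set $T_0=T+2\tau_D$ and $T_1=(N-1)T_0$. In every interval $[t,t+T_0]$, the edges that persist for a time $\tau_D$ form a strongly connected graph. The next lemma is standard; compare [1, Lemma 3].

**Lemma 1.** *There is $\mu>0$, depending only on the network parameters, such that all entries of $\Phi(t,\tau)$ are at least $\mu$ whenever $t\ge\tau+T_1$.*

*Proof.* The matrix $(N-1)a^*\mathrm{Id}-\mathcal L$ is nonnegative. The Peano–Baker series therefore gives, entrywise,

$$\Phi(\tau+T_0,\tau)\ge e^{-(N-1)a^*T_0}\Big(\mathrm{Id}+\int_\tau^{\tau+T_0}[a_{ij}(t)]\,dt\Big).$$

The right side is bounded below on the diagonal and on the edges of a strongly connected graph. Each such factor enlarges every nonempty proper set of reached nodes, so a product of $N-1$ factors has all entries bounded below. Multiplication on the left by a stochastic matrix preserves the bound. ∎

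It follows that $\Phi$ is uniformly exponentially stable on $Q$, so $\lambda>0$ in Definition 1. Also, as $t\to\infty$, the rows of $\Phi(t,\tau)$ converge to a common probability vector $\pi(\tau)^{\mathsf T}$, which satisfies

$$\pi_i\ge\mu,\qquad\dot\pi^{\mathsf T}=\pi^{\mathsf T}\mathcal L.\tag{2}$$

We now prove the theorem. Put $v_i=\varphi(x_i)$. Convexity gives $\dot v=-\mathcal Lv-h$ with $h\ge0$. Hence $v(t+T_1)\le\Phi(t+T_1,t)v(t)$, and Lemma 1 yields

$$\mu\Delta(t)\le V(t)-V(t+T_1).$$

Integration proves (i) with $C=T_1/\mu$.

For (ii), let $E=\sum_{i,j}a_{ij}|x_i-x_j|^2$. Strong convexity with modulus $m$ gives $\sum_ih_i\ge mE/2$. Variation of constants and Lemma 1 give

$$\frac{\mu m}2\int_t^{t+T_1}E\le V(t)-V(t+2T_1).\tag{3}$$

Each coupling term in (1) is at most $C\sqrt E$ in norm. By Gronwall's inequality in backward time, for $\tau\in[t,t+T_0]$,

$$|x_i(t)-x_j(t)|\le e^{LT_0}\Big(|x_i(\tau)-x_j(\tau)|+2C\int_t^{t+T_0}\sqrt E\Big).$$

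For a persistent edge $(j,i)$, square this inequality and average over an interval of length $\tau_D$ on which the edge is present. Summing along paths gives $D(t)^2\le C''\int_t^{t+T_0}E$. Integrating (3) now proves (ii). ∎

### 3.2 Proof of Theorem 2

The agent consists of a chaotic flow, a clock, a speed regulator and an energy reservoir.

**The chaotic flow.** We use the classical suspension of a hyperbolic torus automorphism. Let $e^{\pm\ell}$ be the eigenvalues of $\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. In eigencoordinates $(\alpha,\beta)$, the integer lattice is preserved by $\operatorname{diag}(e^\ell,e^{-\ell})$. Let $\mathcal M$ be the compact quotient of $\mathbb R^3$ by the lattice translations and the map

$$(\alpha,\beta,s)\mapsto(e^\ell\alpha,\,e^{-\ell}\beta,\,s-\ell).$$

The forms $e^sd\alpha$, $e^{-s}d\beta$ and $ds$ descend to $\mathcal M$. We declare them orthonormal.

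By Nash's theorem [10], every compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space. Take such an embedding of $\mathcal M$ and replace each coordinate $\xi$ by $(A\cos(\xi/A),A\sin(\xi/A))$, with $A$ large. The result is an isometric embedding into a sphere centered at the origin. Append three zero coordinates. Since $T\mathcal M$ is trivial, the normal bundle is now trivial as well.

Let $\iota:\mathcal M\to\mathbb R^k$ be this embedding, and let $n_1,\dots,n_{k-3}$ be a smooth orthonormal normal frame. Put

$$\Psi(\alpha,\beta,s,\nu)=\iota(\alpha,\beta,s)+\sum_l\nu_l\,n_l(\alpha,\beta,s).$$

For small $\nu_0$, this identifies $\mathcal M\times\{|\nu|<2\nu_0\}$ with a tubular neighborhood. Choose smooth vector fields $Y_1,Y_2$ on $\mathbb R^k$ that equal $\partial_s$ and $-\sum_l\nu_l\partial_{\nu_l}$, respectively, where $|\nu|\le\nu_0$.

For $\zeta=(\alpha,\beta,s,\nu)$ with $|\nu|\le\nu_0$, and for small $p\in\mathbb R$ and $d=(d_1,d_2,d')\in\mathbb R^{k-1}$, define the chart

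$$\psi_\zeta(p,d)=\Psi(\alpha+e^{-s}p,\ \beta+e^sd_1,\ s+d_2,\ \nu+d').$$

**Lemma 2.** *Uniformly in $\zeta$,*

$$\psi_\zeta'(0)^{-1}\big(\psi_\zeta(p,d)-\psi_\zeta(0)\big)=\begin{pmatrix}p+O(|\nu|p^2+|p||d|+|d|^2+|p|^3)\\ d+O(p^2+|d|^2)\end{pmatrix},\tag{4}$$

$$|\psi_\zeta(p,d)-\psi_\zeta(0)|=|p|+O(|\nu||p|+|d|+p^2).\tag{5}$$

*Proof.* The chart depends only on the image of $\zeta$ in the compact set $\mathcal M\times\{|\nu|\le\nu_0\}$, so Taylor's formula holds uniformly. At $\nu=0$ the matrix $\psi'_\zeta(0)$ is orthogonal, which gives (5).

At $\nu=0$ the curve $p\mapsto\psi_\zeta(p,0)$ also has unit speed. The first component of $\psi_\zeta'(0)^{-1}\partial_p^2\psi_\zeta(0)$ is then $\langle\partial_p\psi_\zeta,\partial_p^2\psi_\zeta\rangle=0$. For general $\nu$ this component is $O(|\nu|)$, which gives (4). ∎

**The vector field.** Enumerate the rationals in $(0,1)$ as $\omega^{(1)},\omega^{(2)},\dots$. The set

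$$Z=\{(c,\omega):c\le0\}\cup\{(1/m,\omega^{(m)}):m\ge1\}$$

is closed, so it is the zero set of a smooth function $R_0\ge0$ on $\mathbb R^2$. Put $R=\exp(-1/R_0)$, with $R=0$ on $Z$. Then $R$ is smooth and all its derivatives vanish on $Z$.

Let $y=(z,q,I,c,\omega)\in\mathbb R^k\times\mathbb R^4$, and write $P=|z|^2-q$ and $R=R(c,\omega)$. Define $\dot y=g(y)$ by

$$\begin{aligned}\dot z&=(I+P)Y_1(z)+Y_2(z),&\qquad\dot P&=R^8-R^3P,\\ \dot I&=R^6P,&\qquad\dot c&=-R^8,\qquad\dot\omega=0.\end{aligned}\tag{6}$$

The equation for $P$ means that $\dot q=2\langle z,\dot z\rangle-R^8+R^3P$. Finally, let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. For $x=(y,w)\in\mathbb R^{k+5}$ put

$$f(y,w)=\chi(w)\Big(g(y),\ -\frac{\langle y,g(y)\rangle}{w}\Big).$$

This field is smooth and satisfies $\langle x,f(x)\rangle=0$.

While all $w_i\ge1$, the $y_i$ solve (1) with $g$ in place of $f$. We study that system first and return to $w$ afterwards. Put $r_i=R(c_i,\omega_i)$ and $r=r_1$. The coupling is linear in $(z,q)$, so

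$$\dot P_i=r_i^8-r_i^3P_i-(\mathcal LP)_i-\sum_ja_{ij}|z_i-z_j|^2.\tag{7}$$

The last term is how an agent senses the disagreement.

**The linear flow.** Fix a regular network. Let $\Pi(0)$ be the spectral projection of $\Phi(\Theta,0)$ on $Q$ with kernel $S$. On $Q$, set

$$\Pi(t)=\Phi(t,0)\Pi(0)\Phi(t,0)^{-1},\qquad B(t)=e^{-\lambda t}(\mathrm{Id}-\Pi(0))\Phi(t,0)^{-1}.$$

By semisimplicity, $e^{\lambda\Theta}\Phi(\Theta,0)|_S$ is conjugate to an orthogonal map. Hence there is $\lambda'>\lambda$ such that, on $Q$ and for $t\ge\tau$,

$$\begin{gathered}\|\Phi(t,\tau)\|\le Ce^{-\lambda(t-\tau)},\qquad\|\Phi(t,\tau)\Pi(\tau)\|\le Ce^{-\lambda'(t-\tau)},\\ |B(t)p|+|\Pi(t)p|\asymp|p|,\qquad\dot B=-\lambda B+B\mathcal L.\end{gathered}\tag{8}$$

**The clock.** Let $\bar r>0$ be small. Choose $c^\circ\in(0,\bar r)$ such that $R(c^\circ,1/2)>0$ and

$$R\le\bar r,\quad|\nabla R|\le1\qquad\text{on }\{c\le2c^\circ,\ 0\le\omega\le1\}.\tag{9}$$

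If all clocks $(c_i,\omega_i)$ start in this convex set, they remain there. The $\omega_i$ converge to $\omega_\infty=\pi(0)^{\mathsf T}\omega(0)$.

**Lemma 3.** *For every sufficiently small $\bar r$ and every such $c^\circ$, there are $\eta,C_0>0$ with the following property. If all clocks start within $\eta$ of $(c^\circ,1/2)$, then for all $t\ge0$,*

$$|\dot r|\le2r^8,\qquad(C_0+14t)^{-1/7}\le r\le\bar r,\qquad\tfrac12r^8\le-\dot c_1\le2r^8,\tag{10}$$

*and each of $\operatorname{osc}c$, $\operatorname{osc}\omega$, $|r_i-r|$ and $|\omega_1-\omega_\infty|$ is at most $r^{20}$. Moreover, $(c_1,\omega_1)$ converges to a zero of $R$, and*

$$\int_0^\infty r^8dt\le4\bar r,\qquad\int_0^\infty r^\theta dt=\infty\quad(0<\theta<8).\tag{11}$$

*Proof.* On the set in (9), $R^8$ has Lipschitz constant at most $8\bar r^7$. For small $\bar r$, (8) and Gronwall's inequality bound the four listed quantities by $\varepsilon(t)=C\eta e^{-\lambda t/2}$. The same bound holds for the coupling term in the equation of $(c_1,\omega_1)$.

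As long as $\varepsilon\le r^{20}$, the first and third estimates in (10) hold. Thus $|\frac d{dt}r^{-7}|\le14$, which gives the second with $C_0=(R(c^\circ,1/2)/2)^{-7}$ when $\eta$ is small. Choose $\eta$ so small that $2\varepsilon(t)\le(C_0+14t)^{-20/7}$ for all $t$. Then $\varepsilon\le r^{20}$ never fails.

Since $r>0$, we have $c_1>0$. So $c_1$ decreases to a limit $c_\infty\ge0$, and $\int r^8\le2c_1(0)\le4\bar r$. In particular $R(c_\infty,\omega_\infty)=0$.

From $|\dot\omega_1|\le r^{20}\le|\dot c_1|$ we get $|\omega_1-\omega_\infty|\le c_1-c_\infty$. Since $R$ is flat at its zeros, $r\le C_j(c_1-c_\infty)^j$ for every $j$. Taking $j(8-\theta)\ge1$ gives

$$\int_0^\infty r^\theta dt\ge\frac12\int_0^\infty r^{\theta-8}|\dot c_1|\,dt=\infty.\qquad∎$$

By (10), $r(\tau)\le e^{2\bar r^7(t-\tau)}r(t)$ for $\tau\le t$. Variation of constants therefore gives the following fact.

> **(S)** Consider a uniformly exponentially stable linear equation whose stability constants do not depend on $\bar r$, and let $0\le j\le20$. If $\bar r$ is small, the initial value is $O(r(0)^j)$ and the forcing is $O(r^j)$, then the solution is $O(r^j)$.

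**The regulator.** The next lemma is the core of the proof. It says that the disagreement follows the clock.

**Lemma 4.** *For sufficiently small $\bar r$ there is an open ball $\mathcal O\subset\mathbb R^{nN}$ with the following property. Every solution of (1) starting in $\mathcal O$ satisfies the conclusions of Lemma 3, and there is a function $p(t)\in Q$ such that*

$$\begin{gathered}|p|\asymp r^4,\qquad\Pi p=O(r^8),\qquad\dot p=(\lambda-\mathcal L)p+O(r^8),\\ |x_i-x_j|=|p_i-p_j|+O(r^8).\end{gathered}\tag{12}$$

*In particular, $D\asymp r^4$.*

*Proof.* Write $z_i=\Psi(\alpha_i,\beta_i,s_i,\nu_i)$, with coordinates continuous in time. Define the expanding and contracting differences

$$p_i=e^{s_1}(\alpha_i-\alpha_1),\qquad p_i^-=e^{-s_1}(\beta_i-\beta_1),$$

and regard $p$ and $p^-$ as elements of $Q$. Put

$$\rho=\ln\frac{|Bp|}{r^4},\qquad\bar P=\pi^{\mathsf T}P,\qquad\bar I=\pi^{\mathsf T}I,\qquad u=\bar I+\bar P,$$

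$$\xi=\max_i|\nu_i|+\operatorname{osc}p^-+\operatorname{osc}s+\operatorname{osc}P+\operatorname{osc}I+|\Pi p|.$$

At the center of $\mathcal O$, every agent has

$$(c_i,\omega_i)=(c^\circ,1/2),\quad I_i=\lambda,\quad P_i=0,\quad w_i=2,\quad\beta_i=s_i=0,\quad\nu_i=0.$$

The vector $\alpha$ has $\alpha_1=0$ and represents an element of $S$ of norm $r(0)^4$. Thus $\rho=\xi=0$ at the center. Take $\mathcal O$ so small that Lemma 3 applies and, at time $0$,

$$|\rho|<\tfrac12,\qquad\xi+|\bar P|+|\bar I-\lambda|+\max_i|w_i-2|<r^{20}.$$

A constant $K\ge1$, depending only on the network, will be fixed in Step 3. We work on the maximal initial time interval on which

$$|\rho|\le K,\qquad\xi\le r^7,\qquad|\bar P|\le r^4,\qquad|\bar I-\lambda|\le r^5,\tag{13}$$

and show that equality never occurs. Constants in $O(\cdot)$ may depend on the network and on $K$. They do not depend on $\bar r$, $t$ or the initial state. We choose $\bar r$ after $K$. Under (13) we have $|\Pi p|\le|Bp|$ for small $\bar r$, so $|p|\asymp|Bp|$ with constants independent of $K$.

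*Step 1. Equations for the differences.* In the chart centered at $z_i$, the point $z_j$ has first coordinate $e^{s_i-s_1}(p_j-p_i)=O(r^4)$. Its other coordinates are $O(r^7)$. The velocity of $z_i$ in this chart is $(e^{s_i}\dot\alpha_i,e^{-s_i}\dot\beta_i,\dot s_i,\dot\nu_i)$. Applying (4) to each coupling term gives

$$\dot s=-\mathcal Ls+I+P+O(r^8),\qquad\dot\nu=-(1+\mathcal L)\nu+O(r^8).\tag{14}$$

In particular $\dot s_1=u+O(r^7)$, and $u=\lambda+O(r^4)>0$. The other two components give the following equations in $Q$:

$$\dot p=(u-\mathcal L)p+O(r^{11}),\qquad\dot p^-=-(u+\mathcal L)p^-+O(r^8).\tag{15}$$

By (5),

$$|z_i-z_j|^2=(p_i-p_j)^2+O(r^{11}).\tag{16}$$

*Step 2. The bound on $\xi$.* In $Q$, equations (6) and (7) give

$$\dot P=-(r^3+\mathcal L)P+O(r^8),\qquad\dot I=-\mathcal LI+O(r^{10}).$$

By (S), $\operatorname{osc}P$ and $\operatorname{osc}I$ are $O(r^8)$. Applying (S) to (14) and (15) then shows that $\operatorname{osc}s$, $\max_i|\nu_i|$ and $\operatorname{osc}p^-$ are $O(r^8)$. Since $u\le(\lambda+\lambda')/2$, the equation for $\Pi p$ is exponentially stable by (8), so $\Pi p=O(r^{11})$. Hence

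$$\xi=O(r^8).\tag{17}$$

*Step 3. Choice of $K$.* Define

$$\kappa(t)=\frac{\pi(t)^{\mathsf T}H(t,p(t))}{|B(t)p(t)|^2}.$$

Then $0\le\kappa\le\kappa_+$, with $\kappa_+$ depending only on the network.

The quadratic form $p_0\mapsto\int_0^\Theta\sum_iH_i(t,\Phi(t,0)p_0)\,dt$ is positive definite on $Q$. Indeed, if it vanishes, then $\Phi(t,0)p_0$ is constant in time and takes equal values at the ends of every edge occurring in a period. These edges form a strongly connected graph, so $p_0=0$ in $Q$.

On any complete period on which (13) holds, (15) gives

$$p(m\Theta+t)=e^{\lambda t}\Phi(t,0)p(m\Theta)+O(r^8),\qquad0\le t\le\Theta.$$

The error is negligible compared with $|p|\asymp r^4$ when $\bar r$ is small. Since $\pi_i\ge\mu$, the mean of $\kappa$ over such a period is then at least some $\kappa_->0$ depending only on the network. Fix $K\ge1$ with

$$\kappa_-e^{2K}\ge2,\qquad\kappa_+e^{-2K}\le\tfrac12.\tag{18}$$

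*Step 4. The bounds on $\bar P$ and $\bar I$.* By (8), (10) and (15),

$$\dot\rho=\bar I-\lambda+\bar P+O(r^7).\tag{19}$$

Put $X=\bar P/r^5$. Averaging (7) with $\pi$, and using (2), (10) and (16), we obtain

$$\dot X=r^3\big(1-\kappa e^{2\rho}-X+O(r^3)\big).\tag{20}$$

Thus $X=O(1)$, that is, $\bar P=O(r^5)$.

Next put $J=\bar I-\lambda-r^6\rho$. We have $\frac d{dt}\bar I=r^6\bar P+O(r^{20})$. By (19), the terms containing $\bar P$ cancel in $\dot J$, and

$$\dot J=-r^6(\bar I-\lambda)+O(r^{13})=-r^6J+O(r^{12}).$$

The function $W=J/r^6$ therefore satisfies $\dot W=-r^6(1+O(r))W+O(r^6)$, with $W(0)=O(1)$. Hence $W=O(1)$. We conclude that

$$\bar P=O(r^5),\qquad\bar I-\lambda=O(r^6),\qquad\dot\rho=r^5\big(X+O(r)\big).\tag{21}$$

By (17) and (21), the last three inequalities in (13) are strict when $\bar r$ is small.

*Step 5. The bound on $\rho$.* Suppose that $|\rho|$ first reaches $K$ at time $t_*$, and put $r_*=r(t_*)$. Consider the window $[t_*-r_*^{-4},t_*]\cap[0,\infty)$. Since $|\frac d{dt}r^{-7}|\le14$, on this window $r=r_*(1+O(r_*^3))$. By (21), on the window we also have $\rho=\rho(t_*)+O(r_*)$. As $|\rho(0)|<1/2$, the window does not contain time $0$.

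Solving (20) across the window gives

$$X(t_*)=\int_{t_*-r_*^{-4}}^{t_*}r_*^3e^{-r_*^3(t_*-t)}\big(1-\kappa(t)e^{2\rho(t_*)}\big)dt+O(r_*).$$

The kernel has mass $1-e^{-1/r_*}$. It varies by a factor $1+O(r_*^3)$ over each period, and the incomplete periods at the two ends carry mass $O(r_*^3)$. By Step 3,

$$X(t_*)=1-\bar\kappa e^{2\rho(t_*)}+O(r_*)\qquad\text{for some }\bar\kappa\in[\kappa_-,\kappa_+].$$

If $\rho(t_*)=K$, then (18) and (21) show that $\rho$ is strictly decreasing just before $t_*$. If $\rho(t_*)=-K$, they show that it is strictly increasing just before $t_*$. Both contradict the choice of $t_*$.

Under (13) the $y_i$ are bounded and the $z_i$ stay inside the tubular neighborhood. Therefore the solution exists and satisfies (13) for all $t\ge0$.

*Step 6. The reservoir.* Since $\iota(\mathcal M)$ lies on a sphere centered at the origin, both $\langle z,Y_1(z)\rangle$ and $\langle z,Y_2(z)\rangle$ are $O(|\nu|)$. By (6), (17) and (21), it follows that $\langle y_i,g(y_i)\rangle=O(r^8)$. While all $w_i\ge1$, we thus have

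$$\dot w=-\mathcal Lw+O(r^8).$$

By (11), $w_i=2+O(\bar r)$, so the condition $w_i\ge1$ never fails. By (S), $\operatorname{osc}w=O(r^8)$.

The sphere also gives $\operatorname{osc}|z|^2=O(r^8)$, and hence $\operatorname{osc}q=O(r^8)$. Thus all coordinates other than $z$ differ between agents by $O(r^8)$. Now (5), (15), (17) and (21) give (12). ∎

With these lemmas we can complete the proof of Theorem 2.

*Part (i).* This follows from $D\asymp r^4$ and Lemma 3.

*Part (ii).* Let $c^{(m)}$ be the midpoint of $1/(m+1)$ and $1/m$, and put

$$R_m=\min_{0\le\omega\le1}R(c^{(m)},\omega)>0.$$

Choose $t_m\ge m$ such that $\gamma(t)\le R_m^8/m$ for all $t\ge t_m/2$. Let $G$ be the set of irrational $\omega\in(0,1)$ such that $|\omega-\omega^{(m)}|<1/t_m$ for infinitely many $m$. By Baire's theorem, $G$ is a dense $G_\delta$ subset of $(0,1)$. On $\mathcal O$, the limit $\omega_\infty$ is a nonzero linear function of the initial state. Hence the condition $\omega_\infty\in G$ defines a dense $G_\delta$ subset of $\mathcal O$.

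Take an initial state in this subset. The clock converges to a point of $Z$ with irrational second coordinate, so $c_1$ decreases to $0$. Let $m$ be large, with $|\omega_\infty-\omega^{(m)}|<1/t_m$. At the time when $c_1=1/m$, (9) and Lemma 3 give

$$r\le|\omega_1-\omega^{(m)}|\le r^{20}+1/t_m.$$

So $r\le2/t_m$ at that time. By the lower bound in (10), that time is at least $t_m$ when $m$ is large. At the later time $t_m'$ when $c_1=c^{(m)}$, we have $r\ge R_m$. Thus, for infinitely many $m$,

$$t'_m\ge m,\qquad r(t_m')^8\ge m\sup_{t\ge t_m'/2}\gamma(t).\tag{22}$$

Since $D\asymp r^4\ge r^8$, this proves (ii).

*Part (iii).* The values $v_i=|x_i|^2$ satisfy

$$\dot v=-\mathcal Lv-h,\qquad h_i=\sum_ja_{ij}|x_i-x_j|^2.\tag{23}$$

Consider a period $[l\Theta,(l+1)\Theta]$. Let $\hat r=r(l\Theta)$, and let $\hat\Delta$ be the maximum of $\Delta$ on this period. By (10), $r\asymp\hat r$ there. By (12), there is $\hat p\in S$ with $|\hat p|\asymp1$ such that

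$$h(l\Theta+t)=\hat r^8e^{2\lambda t}H(t,\Phi(t,0)\hat p)+O(\hat r^{12}),\qquad0\le t\le\Theta.$$

The function

$$\hat p\mapsto\max_{0\le t\le\Theta}\operatorname{osc}\int_0^te^{2\lambda\tau}H(\tau,\Phi(\tau,0)\hat p)\,d\tau$$

is continuous and homogeneous of degree two. By unevenness it is positive on $S\setminus\{0\}$, so it is bounded below when $|\hat p|\asymp1$. On the other hand, integrating (23) gives $\operatorname{osc}\int_{l\Theta}^{l\Theta+t}h\le C\hat\Delta$. Therefore $\hat\Delta\ge\hat r^8/C'$ for all large $l$. Together with (22), this gives $\limsup\Delta/\gamma=\infty$.

By (23), $\Delta$ has Lipschitz constant $O(\hat\Delta+\hat r^8)=O(\hat\Delta)$ on the period. So $\Delta\ge\hat\Delta/2$ on a subinterval whose length is bounded below independently of $l$. Summing over periods and using (11) gives $\int\Delta^\theta dt=\infty$ for $0<\theta<1$.

*A rate given in advance.* The set $G$ does not depend on the network. Fix $\omega_*\in G$ and replace $R(c,\omega)$ by $R(c,\omega_*)$ in (6). The new function is smooth, vanishes exactly on $\{c\le0\}$, and is flat there. Lemmas 3 and 4 hold with the same proofs.

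Now $c_1\to0$ for every initial state in $\mathcal O$. For infinitely many $m$, we have $r\le|\omega_*-\omega^{(m)}|<1/t_m$ when $c_1=1/m$. Hence (22) holds for every initial state in $\mathcal O$. ∎

### 3.3 Proof of Proposition 1

If all agents converge to $x_*$, then $f(x_*)=0$. The differences between agents solve a linear equation on $Q\otimes\mathbb R^n$. Its coefficient differs by $o(1)$ from that of the equation with transition matrix

$$\Phi(t,\tau)\otimes e^{(t-\tau)f'(x_*)}.$$

If $f'(x_*)$ has no eigenvalue with positive real part, the latter equation is uniformly exponentially stable. In that case $D$ decays exponentially.

Otherwise, the period map of (1) has an eigenvalue of modulus greater than one at the fixed point $(x_*,\dots,x_*)$. We apply the center-stable manifold theorem [11, Theorem III.7]. It gives an open neighborhood of this point such that every forward orbit staying in the neighborhood lies in a $C^1$ submanifold of positive codimension.

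Countably many such neighborhoods cover all unstable fixed points. An orbit converging to one of these points eventually stays in one of the neighborhoods. The period map is a local diffeomorphism, so preimages of null sets are null, and the claim follows. ∎

### 3.4 Proof of Theorem 3

Necessity follows from Theorem 1. For sufficiency, note that in both cases $\delta$ is bounded, because $\dot\delta/\delta$ is bounded.

Take a solution of $\dot p=-\mathcal Lp$ in $\mathbb R^N$ with $p(0)\notin\mathbb R\mathbf 1$. Let $\tilde p$ be $p$ minus its arithmetic mean, and put $v=\delta\tilde p/|\tilde p|$. Then $|v_i|\le\delta$, $\operatorname{osc}v\asymp\delta$, and

$$\dot v=(u(t)-\mathcal L)v+h(t)\mathbf 1,$$

where $u$ and $h$ are piecewise continuous scalar functions, $u$ is bounded, and $h=O(\delta)$.

Let $\chi_0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put

$$g(t,\xi)=(u(t)\xi+h(t))\,\chi_0(\xi/\delta(t)).$$

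This function is uniformly Lipschitz in $\xi$. For some $C_1$ it satisfies $|g|\le C_1\delta$ and $|\xi g|\le C_1\delta^2$.

If $\delta\in L^1$, put $m(t)=1+\sup\delta+C_1\int_t^\infty\delta$ and

$$f(t,x)=g(t,x-m(t))-C_1\delta(t)\le0.$$

Then $x_i=v_i+m$ is a bounded solution of (1) with $x_i\ge1$, so $\Delta\asymp\delta$.

If $\delta\in L^2$, put $w(t)=2+C_1\int_t^\infty\delta^2$ and

$$f(t,\xi,w)=\big(g(t,\xi),\,-C_1\delta(t)^2\big).$$

Then $x_i=(v_i,w)$ is a bounded solution of (1) with $D\asymp\delta$, and $\langle x,f\rangle\le0$ wherever $w\ge1$.

Finally, multiply $f$ by a smooth nonnegative cutoff that equals one along the solution. Take its support compact and contained in $\{x>0\}$ in the first case, and in $\{w>1\}$ in the second. Assumptions 1 and 2 then hold. ∎

## 4 Leader-follower Networks

We now consider a leader $y$ and followers $x_i$ with

$$\dot y=f(t,y),\qquad\dot x_i=f(t,x_i)+\sum_ja_{ij}(t)(x_j-x_i)+b_i(t)(y-x_i),\tag{24}$$

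where the $b_i\ge0$ are piecewise continuous. The follower graph need not be jointly strongly connected. For (24), the Lyapunov condition in [1] is imposed on state differences.

**Assumption 3.** There is a $C^1$, positive definite, radially unbounded function $\varphi_*$ such that $\langle\nabla\varphi_*(x-x'),f(t,x)-f(t,x')\rangle\le0$ for all $t,x,x'$.

Under uniform joint leader connectivity, exponential synchronization is obtained in [1, Theorem 5 and Remark 4] when $\varphi_*$ has quadratic upper and lower bounds. The proof also uses convexity of $\varphi_*$. In view of Theorem 2, one might expect slow examples once these conditions are dropped. For Lipschitz agents there are none.

Let $\Phi_0$ be the transition matrix of the linear error system $\dot v=-(\mathcal L+\operatorname{diag}b)v$.

**Theorem 4.** *Let Assumptions 2 and 3 hold, with $L$ arbitrary and $\varphi_*$ not necessarily convex. Suppose that $\|\Phi_0(t,\tau)\|\le C_0e^{-\lambda(t-\tau)}$ for all $t\ge\tau\ge0$. Then there is a constant $C$ such that every solution of (24) satisfies*

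$$\max_i|x_i(t)-y(t)|\le C(1+t)^{n-1}e^{-\lambda t}\max_i|x_i(0)-y(0)|.$$

The proof is given in Appendix A.

**Remark 2.** The hypothesis on $\Phi_0$ holds with some $\lambda>0$ for the uniformly jointly leader connected networks of [1], by the result just cited with $f=0$. The choice $f=0$ also shows that no exponent better than that of the linear error system can be guaranteed.

## 5 Conclusions

Under uniform joint strong connectivity, a convex Lyapunov function makes the spread of $\varphi$ integrable. With strong convexity and Lipschitz dynamics, it makes the disagreement square integrable. These exponents are optimal and no pointwise rate exists. For the disagreement, this remains true for smooth autonomous conservative agents on open sets of initial states of every regular network. For the spread, it remains true on regular networks that are uneven. A Lyapunov function of state differences behaves differently: Lipschitz agents then track a leader with the exponent of the linear network.

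The open sets in Theorem 2 are small, and we have not tried to minimize the dimension. We do not know whether the theorem holds with polynomial vector fields, or for periodic networks whose slowest modes have nontrivial Jordan blocks.

## Appendix A: Proof of Theorem 4

We first show that Assumption 3 forces the uncoupled flow to be a cascade of maps that are non-expansive in norms. The argument subdivides a difference into many small steps. This idea goes back to the proof that uniformly continuous maps on convex sets are Lipschitz for large distances [12].

**Lemma 5.** *Under Assumptions 2 and 3, there are linear block coordinates $x=(x^1,\dots,x^m)$, with $m\le n$, and norms $\|\cdot\|_l$ with the following property. Let $F$ be any forward flow map of $\dot x=f(t,x)$. If $a$ and $b$ agree in the first $l-1$ blocks, then so do $F(a)$ and $F(b)$, and*

$$\|F^l(a)-F^l(b)\|_l\le\|a^l-b^l\|_l.$$

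*Proof.* Call a set $K$ *invariant* if $a-b\in K$ implies $F(a)-F(b)\in K$ for every forward flow map $F$. The sets

$$K_j=\{z:\varphi_*(z)\le1/j,\ \varphi_*(-z)\le1/j\}$$

are symmetric compact invariant neighborhoods of $0$. Their radii $\epsilon_j=\max_{z\in K_j}|z|$ tend to zero. Along a subsequence, $K_j/\epsilon_j$ converges in the Hausdorff metric to a symmetric compact set $\Sigma$ containing a unit vector. Its convex hull is the unit ball of a norm on $U=\operatorname{span}\Sigma\ne\{0\}$.

Suppose that $a-b=h\sum_i\theta_iv_i$, where $h>0$, the $v_i$ lie in $\Sigma$, and the $\theta_i$ are finitely many convex weights. Choose $v_{i,j}\in K_j$ with $v_{i,j}/\epsilon_j\to v_i$. Then

$$a_j=b+\sum_i\lfloor h\theta_i/\epsilon_j\rfloor v_{i,j}\longrightarrow a.$$

The point $a_j$ is reached from $b$ in at most $h/\epsilon_j$ steps, each belonging to $K_j$. By invariance, $F(a_j)-F(b)\in h\operatorname{conv}(K_j/\epsilon_j)$. Passing to the limit gives $F(a)-F(b)\in h\operatorname{conv}\Sigma$.

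Thus every $F$ maps cosets of $U$ into cosets of $U$, and is non-expansive on each of them. The maps descend to continuous maps of $\mathbb R^n/U$. The images of the $K_j$ are symmetric compact neighborhoods of $0$ that shrink to $0$ and are invariant for the quotient maps. The argument used only these properties, so it can be repeated on the quotient. Taking $U$ as the last block, the lemma follows by induction on the dimension. ∎

To prove the theorem, put $e_i^l=\|x_i^l-y^l\|_l$. Let $\hat x_i$ be $x_i$ with its first $l-1$ blocks replaced by those of $y$. Apply Lemma 5 to $\hat x_i$ and $y$ over a time step tending to zero. It shows that, for almost every $t$, the one-sided directional derivative of $\|\cdot\|_l$ at $x_i^l-y^l$ in the direction $f^l(t,\hat x_i)-f^l(t,y)$ is nonpositive. By Assumption 2,

$$\|f^l(t,x_i)-f^l(t,\hat x_i)\|_l\le C\sum_{k<l}e_i^k.$$

The directional derivative of a norm is subadditive in the direction. At $z$, in the direction $z'-z$, it is at most $\|z'\|-\|z\|$. Hence, almost everywhere and componentwise,

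$$\dot e^l\le-(\mathcal L+\operatorname{diag}b)\,e^l+C\sum_{k<l}e^k.$$

Since $\Phi_0$ is nonnegative, variation of constants and induction on $l$ give

$$|e^l(t)|\le C_l(1+t)^{l-1}e^{-\lambda t}\max_i|x_i(0)-y(0)|.$$

Summing over $l\le m\le n$ completes the proof. ∎
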